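# Minimax Prediction With Fragmentary Data When Complete Cases Are Few or Absent

Claude

*Autonomous unpublished manuscript*

Model averaging for fragmentary data usually takes its weights from complete cases, and the known minimax rates for blockwise missing linear regression need every pair of data sources to be observed together. We remove both requirements, taking as target the smallest prediction risk that the jointly observed second moments can guarantee. Suppose that the number of sources is fixed, each source has $d$ covariates, availability is independent of the data, each pattern has $n\ge d$ subjects, and there are $n_0\le n$ complete cases. Under sub-Gaussian, eigenvalue and boundedness conditions, we find the minimax rate of approach to this target for every collection of patterns. The rate is $d/n$, $d/n+1/(n_0+\sqrt n)$ or $d/(n_0+\sqrt{dn})$, according as the graph of jointly observed sources is complete, chordal but incomplete, or not chordal. If the observed covariances have a completion with eigenvalues in a fixed interval $[1/\kappa,1]$, a semidefinite extension of model averaging attains $d/n+d^{1/2-\alpha}/\sqrt n$ for every design without complete cases, with $\alpha$ of order $\kappa^{-1/2}$. This order of $\alpha$ is sharp when the pairs of sources never observed together are three or more disjoint pairs.

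KEY WORDS: Chordal graph; Minimax rate; Model averaging; Multiple data sources; Partial identification; Semidefinite programming.

## 1. INTRODUCTION

A lender or hospital that links several data sources seldom obtains all of them for the same person. As sources are added, complete cases become rare, and some sources may never appear together. Table 1 gives an example with four sources, where "*" marks what is available. No pattern is complete. If only patterns 1–4 occur, the covariances between $X_1$ and $X_3$ and between $X_2$ and $X_4$ are never seen. How well can we then predict $Y$ for a new subject who supplies all four sources, and how many subjects do we need?

Table 1. Fragmentary data without complete cases

| Pattern | $Y$ | $X_1$ | $X_2$ | $X_3$ | $X_4$ |
|---|---|---|---|---|---|
| 1 | * | * | * | | |
| 2 | * | | * | * | |
| 3 | * | | | * | * |
| 4 | * | * | | | * |
| 5 | * | * | | * | |
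| 6 | * | | * | | * |

Building on Zhang (2013), Fang, Lan, Tong, and Shao (2019) fitted one candidate model per pattern and averaged the candidates, with weights chosen by cross-validation on the complete cases (CC). Their optimality theorem requires many more complete cases than covariates, and it compares the method only with other averages of the same candidates. Yuan, Wu, and Fang (2022) extended the approach to generalized linear models.

Yu et al. (2020) avoided complete cases by estimating covariances pairwise. Risebrow and Berrett (2026) obtained minimax rates for the regression coefficients under blockwise missingness. Their rates contain the reciprocal of every pairwise sample size, so they give no guarantee once a single pair of sources is never observed together.

In that situation the regression function is generally not identified. G'Sell, Shen-Orr, and Tibshirani (2014) used positive semidefinite completions for sensitivity analysis, and Bordino and Berrett (2024) used them to test the missingness mechanism. Minimizing the worst-case risk given low-order moments was proposed by Farnia and Tse (2016) and, for missing data, by Baharlouei et al. (2023). Padmanabhan, Natarajan, and Murthy (2018) exploited chordal patterns in moment-based robust optimization. We adopt the worst-case target. To our knowledge, the optimal rate at which it can be reached was not known for designs with a missing pair.

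We obtain two main results. Both assume a fixed number of sources, balanced sample sizes, availability independent of the data, and the conditions in Section 3.

Theorem 1 gives the minimax rate, up to constants, for every design and every number of complete cases up to the pattern sample size. There are exactly three rates. In Table 1 they are represented by patterns 1–6, patterns 1–3, and patterns 1–4.

Theorem 2 assumes a well-conditioned completion. Every design then attains the complete-data rate $d/n$ once $d$ is a large enough power of $n$, even with no complete cases. For smaller $d$, two disjoint missing pairs cost $n^{-1/2}$, whereas three can cost nearly $\sqrt{d/n}$ when the condition number is large.

Section 2 describes the method, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2. MODEL AVERAGING APPROACH

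### 2.1 Idea and Procedure

There are $M\ge2$ sources $X_1,\dots,X_M\in\mathbb R^d$, stacked as $X\in\mathbb R^p$ with $p=Md$. The vector $(Y,X)$ has mean zero and law $P$. Write $\gamma=E(XY)$ and $\Sigma=E(XX^\top)$, with blocks $\gamma_s$ and $\Sigma_{st}$. We assume neither a linear model nor homoscedasticity. The risk of a predictor $f$ is $R_P(f)=E\{Y-f(X)\}^2$, and $R_P(b)$ is the risk of $b^\top X$.

The design consists of distinct patterns $\Delta_1,\dots,\Delta_K$ whose union is $\{1,\dots,M\}$. For each $k$ we observe $n$ copies of $(Y,X_{\Delta_k})$. We also observe $n_0$ copies of $(Y,X)$. All subjects are independent draws from $P$. Throughout, $1\le d\le n$ and $0\le n_0\le n$.

Write $s\sim t$ if some $\Delta_k$ contains both $s$ and $t$, so that $s\sim s$. This defines a graph $G$ on the sources. We call $\{s,t\}$ a *missing pair* if $s\not\sim t$. A *clique* is a set of sources with no missing pair. The graph is *chordal* if every cycle of length at least four has a chord.

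A *completion* is a positive semidefinite matrix $S$ with $S_{st}=\Sigma_{st}$ whenever $s\sim t$. A mean-zero law $P'$ is *compatible* with $P$ if it has the same $EY^2$ and $\gamma$, and its covariance matrix of $X$ is a completion. Our target is

$$V(P)=\sup_{P'\text{ compatible with }P}\ \inf_f R_{P'}(f). \tag{1}$$

If $P$ is normal, all compatible normal laws generate identically distributed fragments. No method can then guarantee a risk below $V(P)$, however many fragments it sees. If $G$ is complete, $V(P)$ is the risk of the best linear predictor.

The difficulty is that $R_P(b)$ involves unobserved blocks of $\Sigma$. Call $(b,\Omega)$ a *certificate* if

$$\Omega\succeq bb^\top\quad\text{and}\quad \Omega_{st}=0\text{ for every missing pair}.$$

The quantity $J(b,\Omega)=2b^\top\gamma-\operatorname{tr}(\Omega\Sigma)$ involves observed blocks only, and

$$R_{P'}(b)\le EY^2-J(b,\Omega)\quad\text{for every compatible }P'. \tag{2}$$

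Certificates extend model averages. If each candidate $b_i$ is supported on a clique, and the weights $w_i\ge0$ sum to one, then $(\sum_i w_ib_i,\sum_i w_ib_ib_i^\top)$ is a certificate by Jensen's inequality.

### 2.2 Weight Optimization

From the $Kn$ fragmentary subjects, compute the available-case averages $\hat\gamma_s$ of $X_sY$ and $\hat\Sigma_{st}$ of $X_sX_t^\top$ for $s\sim t$. Let $\hat J$ be $J$ with these estimates inserted. For a constant $\Lambda$, define

$$(\hat b,\hat\Omega)\in\operatorname{argmax}\{\hat J(b,\Omega):(b,\Omega)\text{ is a certificate},\ \operatorname{tr}\Omega\le\Lambda\}. \tag{3}$$

This is a semidefinite program with one matrix variable of order $p+1$. It uses no complete cases and imputes nothing.

When complete cases are numerous, we use instead

$$\tilde b\in\operatorname*{argmin}_{b\in\mathcal B}\sum_{i\in\mathrm{CC}}(y_i-b^\top x_i)^2. \tag{4}$$

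If $G$ is chordal, $\mathcal B$ is the convex hull of candidates $\hat\beta_{\mathcal C}$, one for each maximal clique $\mathcal C$. Here $\hat\beta_{\mathcal C}$ maximizes $\hat J(b,bb^\top)$ over $b$ supported on $\mathcal C$ with $\|b\|^2\le\Lambda$. If $G$ is not chordal, $\mathcal B=\{b:\|b\|^2\le\Lambda\}$.

*Remark 1.* For chordal $G$, (4) follows the plan of Fang et al. (2019): fit the candidates on the fragments and weight them on the complete cases. We hold the complete cases out and do not refit the candidates on them.

## 3. THEORETICAL RESULTS

We first describe the target.

**Lemma 1.** Suppose that $(Y,X)$ has finite second moments.

(a) $V(P)=EY^2-\sup J$, where the supremum is over certificates. The supremum in (1) is attained by a normal law.

(b) If $G$ is chordal, $V(P)$ is the smallest risk of a linear predictor that uses a single clique.

(c) If $G$ is not chordal, then for every $\epsilon>0$ there is a normal $P$ with $EY^2=1$ and $V(P)=0$ under which every predictor using a single clique has risk at least $1-\epsilon$.

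Thus combining cliques can lower the guaranteed risk exactly when $G$ is not chordal. The lemma rests on classical matrix completion theory (Grone et al. 1984; Agler et al. 1988; Barrett, Johnson, and Tarazaga 1993). Part (b) resembles the finding of de Oliveira, Ishii, and Lin (2021) that one information source is robustly optimal in problems with two states and two actions.

For a class $\mathcal P$ of laws, define the minimax regret

$$\mathfrak R(\mathcal P)=\inf_{\hat f}\sup_{P\in\mathcal P}\{E\,R_P(\hat f)-V(P)\},$$

where $\hat f$ ranges over all data-dependent predictors, linear or not.

*Remark 2.* All our lower bounds use normal laws for which $V(P)$ equals the Bayes risk. They are therefore lower bounds on the ordinary loss $E\{\hat f(X)-E(Y\mid X)\}^2$, in problems where unlimited fragmentary data would make that loss zero.

Fix constants $L\ge2$, $0<\tau\le M^{-2}$ and $B\ge1$. Let $\mathcal P_1$ be the class of laws satisfying the following conditions.

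(C1) $EY^2\le1$, $\Sigma_{ss}\preceq I$ for all $s$, and every linear combination $W$ of $(Y,X)$ has sub-Gaussian norm $\|W\|_{\psi_2}\le L(EW^2)^{1/2}$.

(C2) $\Sigma_{\mathcal C\mathcal C}\succeq\tau I$ for every clique $\mathcal C$.

(C3) $J$ attains its supremum at a certificate with $\operatorname{tr}\Omega\le B$.

Below, $c$, $C$ and the constants implicit in $\asymp$ depend only on $M$, $\Lambda$ and the constants in the conditions. They never depend on $d$, $n$ or $n_0$.

**Theorem 1.** For every design, all $1\le d\le n$ and all $0\le n_0\le n$,

$$
\mathfrak R(\mathcal P_1)\asymp
\begin{cases}
\dfrac dn & \text{if $G$ is complete},\\[2mm]
\dfrac dn+\dfrac1{n_0+\sqrt n} & \text{if $G$ is chordal but not complete},\\[2mm]
\dfrac d{n_0+\sqrt{dn}} & \text{if $G$ is not chordal}.
\end{cases}
$$

Take $\Lambda\ge\max(B,4/\tau)$. The rate is attained by (4) if $n_0>\sqrt n$ in the second case or $n_0>\sqrt{dn}$ in the third, and by (3) otherwise.

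The first case is essentially known (Risebrow and Berrett 2026). In the second case the missing pairs add a cost that does not depend on the dimension. In the third, $n$ subjects per pattern are worth only about $\sqrt{dn}$ complete cases.

Condition (C1) fixes the scale and holds for every suitably scaled normal law. Condition (C2) involves observed blocks only. Condition (C3) is the usual bound on the squared norm of the regression coefficients when $G$ is complete. For chordal $G$ it follows from (C2) with $B=1/\tau$. For other graphs it cannot be dropped: the proof shows that without it the minimax regret at $n_0=0$ is at least $1/8$ for every $n$.

The hard laws in the third case have well-conditioned patterns, but all their completions are nearly singular. We next exclude this. Fix $\kappa\ge4$, and let $\mathcal P_2$ be the class of laws satisfying (C1) and

(C4) some completion $S$ satisfies $\kappa^{-1}I\preceq S\preceq I$.

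Condition (C4) is weaker than the same eigenvalue bounds on $\Sigma$ itself, and it depends on observed blocks only. It implies (C2) with $\tau=1/\kappa$ and (C3) with $B=\kappa$.

Under (C4), model averaging has a suitable list of candidates for every graph. For a walk $s_1\sim s_2\sim\dots\sim s_l$, define a vector in $\mathbb R^p$ whose block $s_1$ is

$$\Sigma_{s_1s_2}\Sigma_{s_2s_3}\cdots\Sigma_{s_{l-1}s_l}\gamma_{s_l}$$

and whose other blocks are zero. We call it a *chained regression* of length $l$. If each $\Sigma_{ss}=I$, it is obtained by regressing $Y$ on $X_{s_l}$, regressing the fitted value on $X_{s_{l-1}}$, and so on. There are at most $2M^j$ chained regressions of length at most $j$, whatever the value of $d$. Put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=\min\Big\{\frac12,\ \frac2{\sqrt\kappa\,\log M}\Big\}.$$

**Lemma 2.** If $P\in\mathcal P_2$, some linear combination of the chained regressions of length at most $j$ has risk at most $V(P)+4\rho^{2j}$ under every compatible law.

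The weights in Lemma 2 may be negative. Procedure (3) benefits from this structure automatically, without forming the candidates or choosing $j$.

**Theorem 2.** Let $n_0=0$, $1\le d\le n$ and $\Lambda\ge4\kappa$.

(a) For every design, the predictor (3) satisfies

$$\sup_{P\in\mathcal P_2}\{E\,R_P(\hat b)-V(P)\}\le C\Big(\frac dn+\frac{d^{1/2-\alpha}}{\sqrt n}\Big).$$

Also $\mathfrak R(\mathcal P_2)\ge cd/n$. Hence $\mathfrak R(\mathcal P_2)\asymp d/n$ whenever $d\ge n^{1/(1+2\alpha)}$.

(b) Suppose that $G$ is chordal but not complete, or that $G$ has exactly two missing pairs and they are disjoint. Then $\mathfrak R(\mathcal P_2)\asymp d/n+n^{-1/2}$, and (3) attains this rate.

(c) Suppose that $\kappa\ge36$ and that, among some six sources, the missing pairs are exactly three disjoint pairs. Then

$$\mathfrak R(\mathcal P_2)\ge c\Big(\frac dn+\frac{d^{1/2-25/\sqrt\kappa}}{\sqrt n}\Big).$$

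For the designs in (c), the power of $d$ in the second term therefore falls short of $1/2$ by an amount of exact order $\kappa^{-1/2}$. The condition number changes the exponent of the minimax rate, although the hard models are normal and linear.

## 4. EXAMPLES

### 4.1 Personal Income Prediction

The income data of Fang et al. (2019) have five sources. Once the 115 complete cases are set aside, the only missing pair is Mobile and Fraud. The graph is chordal, with maximal cliques {Card, Shopping, Mobile, Bureau} and {Card, Shopping, Bureau, Fraud}. By Lemma 1(b), the moments of the incomplete patterns cannot guarantee that any predictor beats the better of these two regressions.

### 4.2 Repeated Measurements

Let $d=1$ and $X_s=Y+Z_s$, where $Y,Z_1,\dots,Z_M$ are independent standard normal. Suppose that $G$ has an edge. A clique with $k$ sources has best risk $1/(1+k)$.

By the proof of Lemma 1(a), $V(P)\ge1/(1+x)$ for $x>1$ exactly when $S-(1+1/x)\mathbf 1\mathbf 1^\top\succeq0$ for some completion $S$. After rescaling, this asks for unit vectors with inner product $-1/(x-1)$ on each edge. The smallest such $x$ is the Lovász number $\vartheta(\bar G)$ of the complement graph (Karger, Motwani, and Sudan 1998). Hence

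$$V(P)=1/\{1+\vartheta(\bar G)\}.$$

For five sources observed in neighboring pairs around a cycle, this is $1/(1+\sqrt5)\approx0.309$ (Lovász 1979), against $1/3$ for the best clique.

### 4.3 Mutually Exclusive Sources

Suppose that each subject uses one of two mobile carriers, one of two shopping platforms, and so on for $q$ types of service, and that all combinations occur. Take $n_0=0$ and the class $\mathcal P_2$. For $q=1$ or $2$ the minimax rate is $d/n+n^{-1/2}$. For $q\ge3$, $\kappa>2500$ and $n\ge d^2$, it is larger by at least a fixed power of $d$.

## 5. CONCLUDING REMARKS

Under the conditions of Theorem 1, the graph of jointly observed sources determines how fast fragmentary data deliver their guaranteed risk, and how many complete cases are needed to speed this up. For chordal designs, averaging clique regressions is rate optimal among all predictors. Other designs can support much better guarantees than any clique, and (3) finds them.

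The results have limits. The number of sources is fixed, the design is balanced, and availability is independent of the data, whereas Fang et al. (2019) let it depend on always observed covariates. For a particular $P$, many complete cases may permit a risk below $V(P)$, and we do not quantify that further gain. Finally, Theorem 2 is not a full classification under (C4). The constants in its two exponents differ, and designs such as the five-cycle are covered only by part (a).

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1(a) and (b)

For fixed $b$, semidefinite duality gives

$$\max_S b^\top Sb=\inf\{\operatorname{tr}(\Omega\Sigma):(b,\Omega)\text{ is a certificate}\},$$

where $S$ ranges over completions. There is no duality gap, because a large multiple of $I$ is a strictly feasible $\Omega$. The completions form a compact convex set, so Sion's minimax theorem yields

$$\sup J=\min_S\sup_b\,(2b^\top\gamma-b^\top Sb).$$

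Let $S^*$ attain the minimum. By (2), $\sup J\le EY^2$, so $\begin{pmatrix}EY^2&\gamma^\top\\ \gamma&S^*\end{pmatrix}\succeq0$. The normal law with this covariance is compatible with $P$ and has Bayes risk $EY^2-\sup J$. By (2), no compatible law has a larger Bayes risk. This proves (a).

For (b), we use the following theorem of Agler et al. (1988): a positive semidefinite matrix supported on a chordal graph is a sum of positive semidefinite matrices supported on cliques.

Apply it to $\begin{pmatrix}1&b^\top\\ b&\Omega\end{pmatrix}$. The relevant graph arises from $G$ by replacing each vertex with a clique and adding a vertex adjacent to all others, so it is chordal. Splitting the summands into rank-one matrices gives

$$(b,\Omega)=\sum_iw_i(b_i,b_ib_i^\top)+\Big(0,\sum_jv_jv_j^\top\Big), \tag{A.1}$$

where $w_i>0$, $\sum_i w_i=1$, and each $b_i$ and $v_j$ is supported on a maximal clique. Hence $J(b,\Omega)\le\max_iJ(b_i,b_ib_i^\top)$, which proves (b). Part (c) is proved in Section A.5. ∎

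### A.2 Tools for the Upper Bounds

We use the following consequence of Vershynin (2018, Theorem 4.6.1). For $N$ independent copies of a mean-zero isotropic sub-Gaussian vector of dimension $q\le3N$, the sample second moment matrix differs from $I$ by a matrix whose expected squared operator norm is at most $Cq/N$.

Let $e=\hat\gamma-\gamma$. Let $H$ have blocks $\hat\Sigma_{st}-\Sigma_{st}$ for $s\sim t$ and zero blocks elsewhere. For a subspace $\mathcal K\subset\mathbb R^p$ with projector $Q$, put

$$\delta(\mathcal K)=\|QHQ\|_{\rm op}+\|Qe\|,\qquad \delta=\delta(\mathbb R^p).$$

If $\mathcal K$ is nonrandom, then under (C1)

$$E\,\delta(\mathcal K)^2\le C\min(\dim\mathcal K,d)/n. \tag{A.2}$$

To see this, let $Q_s$ project onto the image of $\mathcal K$ in source $s$. Its rank is at most $\min(\dim\mathcal K,d)$. Apply the quoted bound to $(Y,Q_sX_s,Q_tX_t)$ after whitening, and sum over the blocks.

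**Lemma A.1.** Assume (C1) and $n_0\ge1$. Let $\mathcal B\subset\{b:\|b\|^2\le\Lambda\}$ be a nonrandom compact convex set whose span has dimension $q$. Then (4) satisfies $E\,R_P(\tilde b)-\min_{\mathcal B}R_P\le Cq/n_0$.

*Proof.* The risk is bounded on $\mathcal B$, so we may assume $q\le n_0$. Let $b^\circ$ minimize it, and put $W=Y-b^{\circ\top}X$, $v=\tilde b-b^\circ$ and $x^2=v^\top\Sigma v$ with $x\ge0$. By convexity, $z=-2v^\top E(WX)\ge0$. The excess risk equals $x^2+z$.

Take an $L^2(P)$-orthonormal basis $\phi_i$ of $\{b^\top X:b\in\operatorname{span}\mathcal B\}$. By Markov's inequality, its empirical Gram matrix is at least $I/2$ outside an event of probability $Cq/n_0$. Let $\zeta$ be the norm of the vector of centered empirical means of the $W\phi_i$. Fourth moment bounds give $E\zeta^2\le Cq/n_0$.

Off the exceptional event, the optimality of $\tilde b$ gives $x^2/2+z\le2\zeta x$. Hence $x\le4\zeta$ and $x^2+z\le16\zeta^2$. ∎

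We now write $J$ as a family of least squares problems. A *frame* $\theta$ consists of a unit vector $\xi\in\mathbb R^{p+1}$ and orthogonal projectors $\Pi_1,\dots,\Pi_M$ on $\mathbb R^{p+1}$ with $\Pi_s\Pi_t=0$ for every missing pair. This is a subspace version of the orthonormal representations of Lovász (1979).

For a $(p+1)\times p$ matrix $A=(A_1,\dots,A_M)$, put $\Pi A=(\Pi_1A_1,\dots,\Pi_MA_M)$. Let $\mathcal V_\theta=\{A:\Pi A=A\}$, with the Frobenius inner product and norm.

Each $A\in\mathcal V_\theta$ gives the certificate $(A^\top\xi,A^\top A)$. Every certificate arises in this way: factor $\begin{pmatrix}1&b^\top\\ b&\Omega\end{pmatrix}=(\xi,A)^\top(\xi,A)$ and let $\Pi_s$ project onto the range of $A_s$. On $\mathcal V_\theta$ the objective is

$$J_\theta(A)=2\langle g,A\rangle-\langle A,TA\rangle,\qquad g=\Pi(\xi\gamma^\top),\qquad (TA)_s=\sum_{t\sim s}\Pi_sA_t\Sigma_{ts}. \tag{A.3}$$

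Since $\Pi_sA_t=0$ for missing pairs, $TA=\Pi(AS)$ for every completion $S$. Thus $T\preceq MI$ under (C1), and $\kappa^{-1}I\preceq T\preceq I$ under (C4). The sample versions satisfy $\|\hat T-T\|_{\rm op}+\|\hat g-g\|\le\delta$.

**Lemma A.2.** Assume (C1). Let $\Theta$ be a set of frames on which $T\succeq\lambda I$, where $0<\lambda\le1$, and suppose that $\delta\le\lambda/2$. Put

$$A_\theta=T^{-1}g,\qquad \hat A_\theta=\hat T^{-1}\hat g,\qquad \Xi=\sup_{\theta\in\Theta}|\hat J_\theta(A_\theta)-J_\theta(A_\theta)|.$$

Then $\|A_\theta\|^2\le1/\lambda$, $\|\hat A_\theta\|^2\le4/\lambda$ and $J_\theta(A_\theta)-J_\theta(\hat A_\theta)\le C\delta^2$. If $\hat\theta$ maximizes $\hat J_\theta(\hat A_\theta)$ over $\Theta$, then

$$\sup_{\theta\in\Theta}J_\theta(A_\theta)-J_{\hat\theta}(\hat A_{\hat\theta})\le2\Xi+C\delta^2. \tag{A.4}$$

*Proof.* We have $\lambda\|A_\theta\|^2\le\langle A_\theta,TA_\theta\rangle=J_\theta(A_\theta)\le1$. Next,

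$$\hat A_\theta-A_\theta=\hat T^{-1}\{\hat g-g-(\hat T-T)A_\theta\}$$

has norm at most $2\delta\lambda^{-3/2}\le\lambda^{-1/2}$. This bounds $\|\hat A_\theta\|$.

The functions $J_\theta$ and $\hat J_\theta$ are quadratics with bounded Hessians, maximized at $A_\theta$ and $\hat A_\theta$. Each therefore changes by at most $C\delta^2$ between these two points. For any $\theta\in\Theta$,

$$J_\theta(A_\theta)\le\hat J_\theta(\hat A_\theta)+\Xi\le\hat J_{\hat\theta}(\hat A_{\hat\theta})+\Xi\le J_{\hat\theta}(A_{\hat\theta})+2\Xi+C\delta^2\le J_{\hat\theta}(\hat A_{\hat\theta})+2\Xi+2C\delta^2.\ ∎$$

By (A.2), the event $\delta>\lambda/2$ has probability at most $Cd/n$. All our predictors have bounded risk, because $\|b\|^2\le\Lambda$. This event thus contributes at most $Cd/n$ to the regret, and we work on its complement whenever Lemma A.2 is used.

### A.3 Upper Bounds in Theorem 1

By (2) and Lemma 1(a),

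$$R_P(\hat b)-V(P)\le\sup J-J(\hat b,\hat\Omega).$$

*Any graph.* On the feasible set of (3), $|\hat J-J|\le(2\sqrt\Lambda+\Lambda)\delta$. By (C3) this set contains a maximizer of $J$. So (3) has regret at most $CE\delta\le C\sqrt{d/n}$.

The ball $\{b:\|b\|^2\le\Lambda\}$ contains a vector with risk at most $V(P)$. By Lemma A.1, least squares over this ball has regret at most $Cd/n_0$. These two bounds give the third rate.

*Chordal graphs.* Fix $\xi$. For each maximal clique $\mathcal C$, take the frame with $\Pi_s=\xi\xi^\top$ for $s\in\mathcal C$ and $\Pi_s=0$ otherwise. Then $T$ acts as $\Sigma_{\mathcal C\mathcal C}$, so Lemma A.2 applies with $\lambda=\tau$. Since $\Lambda\ge4/\tau$, we have $\hat A_\theta=\xi\hat\beta_{\mathcal C}^\top$, and its certificate is feasible in (3).

Each $\hat\Sigma_{\mathcal C\mathcal C}$ is positive definite. By (A.1), every solution of (3) is therefore a convex combination of the certificates $(\hat\beta_{\mathcal C},\hat\beta_{\mathcal C}\hat\beta_{\mathcal C}^\top)$ of the empirically best cliques. As $J$ is linear in $(b,\Omega)$, (A.4) bounds the regret.

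The rows of each $A_\theta$ lie in a nonrandom line, and there are at most $2^M$ cliques. Hence (A.2) gives $E\,\Xi\le Cn^{-1/2}$, and (3) has regret at most $C(d/n+n^{-1/2})$. If $G$ is complete, there is only one frame, and the bound $J_\theta(A_\theta)-J_\theta(\hat A_\theta)\le C\delta^2$ gives $Cd/n$.

The same bound and Lemma 1(b) give $E\min_{\mathcal C}R_P(\hat\beta_{\mathcal C})\le V(P)+Cd/n$. Conditionally on the fragments, Lemma A.1 applies with $q\le2^M$. So (4) has regret at most $C(d/n+1/n_0)$. ∎

### A.4 Lemma 2 and the Upper Bounds in Theorem 2

Let $\mathcal K_j$ be the span of the chained regressions of length at most $j$, so that $\dim\mathcal K_j\le2M^j$. By (A.3) and induction, the rows of $g,Tg,\dots,T^{j-1}g$ lie in $\mathcal K_j$. The key point is that $\mathcal K_j$ does not depend on the frame.

The rescaled Chebyshev polynomial $q_j$ of degree $j$ satisfies $q_j(0)=1$ and $|q_j|\le2\rho^j$ on $[1/\kappa,1]$. This is the standard bound for conjugate gradients (Saad 2003, chap. 6). Put

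$$A_\theta^{(j)}=\{I-q_j(T)\}A_\theta,\qquad A_\theta^{(0)}=0.$$

Then $A_\theta^{(j)}$ is a linear combination of $g,\dots,T^{j-1}g$, so its rows lie in $\mathcal K_j$. Moreover,

$$\|A_\theta-A_\theta^{(j)}\|\le2\sqrt\kappa\rho^j,\qquad J_\theta(A_\theta)-J_\theta(A_\theta^{(j)})\le4\rho^{2j}\langle A_\theta,TA_\theta\rangle\le4\rho^{2j}.$$

Under (C4), $J(b,\Omega)\le2\|\gamma\|(\operatorname{tr}\Omega)^{1/2}-\operatorname{tr}\Omega/\kappa$, so $J$ attains its supremum. Taking an optimal frame and $b=A_\theta^{(j)\top}\xi$ proves Lemma 2.

*Theorem 2(a).* Apply Lemma A.2 to all frames, with $\lambda=1/\kappa$. Every $\hat A_\theta$ is feasible in (3). By strict concavity on each $\mathcal V_\theta$, a solution of (3) is the certificate of $\hat A_{\hat\theta}$ for a maximizing frame $\hat\theta$. It remains to bound $\Xi$.

Write $\ell(A)=\hat J_\theta(A)-J_\theta(A)=2\xi^\top Ae-\operatorname{tr}(AHA^\top)$. If the rows of $A$ and $A'$ lie in $\mathcal K$, then

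$$|\ell(A)-\ell(A')|\le\|A-A'\|\,(2+\|A\|+\|A'\|)\,\delta(\mathcal K).$$

Telescoping along $A_\theta^{(0)},A_\theta^{(1)},\dots$ gives $\Xi\le C\sum_{j\ge1}\rho^j\delta(\mathcal K_j)$. By (A.2),

$$E\,\Xi\le\frac C{\sqrt n}\sum_{j\ge1}\rho^j\min(\dim\mathcal K_j,d)^{1/2}\le\frac{Cd^{1/2-\alpha}}{\sqrt n}\sum_{j\ge1}(\rho M^\alpha)^j. \tag{A.5}$$

The series converges because $\log(1/\rho)>2/\sqrt\kappa\ge\alpha\log M$. Together with (A.4), this proves the upper bound.

*Theorem 2(b).* The chordal case follows from Section A.3 with $\tau=1/\kappa$.

Now suppose there are exactly two missing pairs and they are disjoint. Enlarging the projectors loses no certificate. We may therefore restrict to frames in which the $i$th missing pair has projectors $(I\pm U_i)/2$, where $U_i$ is symmetric and $U_i^2=I$, and every other projector is $I$. Then

$$\Pi A=AF_0+U_1AF_1+U_2AF_2$$

for diagonal matrices $F_0,F_1,F_2$ that do not depend on the frame.

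It follows that $A_\theta^{(j)}=\sum_wU_w\xi v_{w,j}^\top$. Here $U_w$ runs over the $2j+1$ alternating products of $U_1,U_2$ of length at most $j$, and the vectors $v_{w,j}$ do not depend on the frame. So the rows of $A_\theta^{(j)}$ and $A_\theta^{(j-1)}$ lie in a fixed space of dimension at most $4j$. Using this space in the first inequality of (A.5) gives $E\,\Xi\le Cn^{-1/2}$. ∎

The simple structure of two projections is classical (Halmos 1969). The construction in Section A.6 exploits the exponential growth of products of three reflections. The link between such families of projections and free products of groups is familiar in quantum information (Fritz 2012).

### A.5 Lower Bounds in Theorem 1 and Theorem 2(a) and (b)

The following lemma is an application of Assouad's method (Tsybakov 2009, chap. 2).

**Lemma A.3.** Let $X,\mu_0,\eta_1,\dots,\eta_D$ be jointly normal with mean zero. Suppose that the $\eta_l$ are independent standard normal and independent of $\mu_0$. For $h>0$ and $u\in\{\pm1\}^D$, put

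$$\mu_u=\mu_0+h\sum_lu_l\eta_l,$$

and assume $E\mu_u^2\le1/2$. Let $P_u$ be the law of $(Y,X)$ when $Y$ is $\mu_u$ plus independent $N(0,1/2)$ noise. Assume also that:

(i) For each $u$ there are a unit vector $\xi$ and a matrix $A=(A_1,\dots,A_M)$ such that $A_s^\top A_t=0$ for all missing pairs and $AX=\xi\mu_u$ almost surely.

(ii) $\operatorname{var}\{E(\eta_l\mid X_{\Delta_k})\}\le\omega$ for all $l$ and $k$, and $40h^2(Kn\omega+n_0)\le1$.

Then $V(P_u)=1/2$ is the Bayes risk, $(A^\top\xi,A^\top A)$ is an optimal certificate, and $\mathfrak R(\{P_u\})\ge Dh^2/4$.

*Proof.* By (i), every $\mu_u$ is a linear function of $X$, and hence so are $\mu_0$ and the $\eta_l$. The Bayes risk is therefore $1/2$. The certificate has $J=2E(Y\mu_u)-E\|AX\|^2=E\mu_u^2$. Thus $1/2\le V(P_u)\le EY^2-J=1/2$.

Let $u,u'$ differ in one coordinate. Under $P_u$ and given $X_{\Delta_k}$, the response is normal with mean $m_u=E(\mu_u\mid X_{\Delta_k})$ and variance $v_u=EY^2-Em_u^2\in[1/2,1]$. We have $E(m_u-m_{u'})^2\le4h^2\omega$. Since $EY^2$ does not depend on $u$ and $Em_u^2\le1/2$, also $(v_u-v_{u'})^2\le8h^2\omega$.

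The law of $X$ does not depend on $u$. Using $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, the Kullback–Leibler divergence for one such subject is at most

$$E(m_u-m_{u'})^2+2(v_u-v_{u'})^2\le20h^2\omega.$$

For a complete case it is $4h^2$. By (ii) and Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$. So any estimator of $u_l$ errs with probability at least $1/4$, on average over $u$.

Let $\hat c_l$ be the $L^2$ inner product of $\hat f(X)$ with $\eta_l$, for the given sample. Bessel's inequality gives

$$R_{P_u}(\hat f)-1/2\ge\sum_l(\hat c_l-hu_l)^2\ge h^2\sum_l\mathbf 1\{\operatorname{sign}\hat c_l\ne u_l\}.$$

Averaging over $u$ proves the claim. ∎

In the constructions below, unspecified covariates are independent standard normal and receive zero columns in $A$. The constant $c$ is sufficiently small.

*Every graph.* Let $X\sim N(0,I)$, $\mu_0=0$ and $D=d$, and let the $\eta_l$ be the coordinates of $X_1$. Condition (i) holds with the single row $A=(hu^\top,0,\dots,0)$. Take $\omega=1$ and $h^2=c/n$. These laws lie in $\mathcal P_1\cap\mathcal P_2$ and give the lower bound $cd/n$.

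*A missing pair $\{s,t\}$.* Let $D=1$ and $\mu_0\sim N(0,1/4)$. Let the first coordinates of $X_s$ and $X_t$ be $\mu_0+h\eta_1$ and $\mu_0-h\eta_1$. Each $\mu_u$ is a single covariate, so (i) holds with $\|A\|=1$.

The diagonal of $\Sigma$ is a completion with eigenvalues in $[1/4,1]$, so the laws lie in $\mathcal P_1\cap\mathcal P_2$. No pattern contains both sources, so we may take $\omega=4h^2$. Then (ii) holds with $h^2=c/(n_0+\sqrt n)$. This gives the remaining term in the second rate of Theorem 1 and in Theorem 2(b).

*A chordless cycle.* Label its sources $1,\dots,k$, where $4\le k\le M$. Let $\Gamma$ be the $k\times k$ matrix defined by

$$(\Gamma x)_j=x_j-\frac{x_{j-1}+x_{j+1}}{2\cos(\pi/k)},\qquad x_0=-x_k,\quad x_{k+1}=-x_1.$$

Its eigenvalues are $1-\cos\{(2i+1)\pi/k\}/\cos(\pi/k)\ge0$ for $0\le i<k$. Its kernel contains the vectors with entries $\cos(j\pi/k)$ and $\sin(j\pi/k)$.

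So $\Gamma$ is the Gram matrix of unit vectors $a_1,\dots,a_k$ that are orthogonal on missing pairs. They satisfy $\sum_ja_jv_j^\top=0$, where $v_j=(\cos(j\pi/k),\sin(j\pi/k))^\top$.

Let $0<\nu\le1$. For $l=1,\dots,d$, take independent $Z_l\sim N(0,I_2)$ and $\eta_l\sim N(0,1)$, and set

$$X_{j,l}=\big(v_j^\top Z_l+\mathbf 1\{j=1\}\sqrt\nu\,\eta_l\big)/\sqrt2,\qquad j=1,\dots,k.$$

Then

$$\sum_ja_jX_{j,l}=\sqrt{\nu/2}\;a_1\eta_l. \tag{A.6}$$

Take $\mu_0=0$ and $D=d$. Condition (i) holds with $\xi=a_1$ and with column $\sqrt{2/\nu}\,hu_la_j$ for $X_{j,l}$. This gives $\|A\|^2=2kdh^2/\nu$.

A clique meets the cycle in at most two adjacent sources. Its covariance therefore has smallest eigenvalue at least $\{1-\cos(\pi/k)\}/2\ge M^{-2}$. So (C1) and (C2) hold. The covariance vector of $\eta_l$ with $X$ has squared norm $\nu/2$. Hence, for every clique $\mathcal C$,

$$\operatorname{var}\{E(\eta_l\mid X_{\mathcal C})\}\le\omega:=M^2\nu/2. \tag{A.7}$$

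Choose $h^2=c/(n_0+\sqrt{dn})$ and $\nu=2Mdh^2\le1$. Then $\|A\|^2\le1$, so (C3) holds. Also $40h^2(Kn\omega+n_0)\le40(KM^3c^2+c)\le1$. Lemma A.3 gives the third rate and completes the proof of Theorem 1.

If (C3) is dropped and $n_0=0$, take $h^2=1/(2d)$ and let $\nu$ be small enough for (ii). The lower bound is then $1/8$.

Finally, take $Y=\eta_1$. Equation (A.6) gives a certificate with $J=1$, so $V(P)=0$. By (A.7), every predictor using one clique has risk at least $1-M^2\nu/2$. This proves Lemma 1(c). ∎

### A.6 Proof of Theorem 2(c)

Section A.5 already gives the bound $c(d/n+n^{-1/2})$, which suffices when $d<8$. Assume $d\ge8$. Let $k\ge1$ be the largest integer with $(k+3)2^k\le d$, and put $D=2^k$. Then $D\ge cd/\log d$. Set

$$\epsilon=3/\sqrt\kappa\le1/2,\qquad r=1-\epsilon,\qquad \nu=\{D/(10K\kappa n)\}^{1/2}\le1.$$

Name the six sources $(i,\pm)$, $i=1,2,3$, so that their missing pairs are $\{(i,+),(i,-)\}$.

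*Step 1: the covariates.* Call a word in the letters $1,2,3$ *reduced* if consecutive letters differ. Form the binary tree whose nodes at depth $j\le k$ are the reduced words $i_0\cdots i_j$ with $i_0=1$. Give such a node the color $i_j$.

Below each node $l=i_0\cdots i_k$, attach a path of $k+1$ further nodes with colors $i_{k-1},\dots,i_0,1$. Its last node is a leaf, which we index by $l$. The tree has $D$ leaves, all at depth $2k+1$, and at most $d$ nodes.

Take independent standard normal variables $Z_w$ for all nodes and $\eta_l$ for all leaves. Write $\operatorname{ch}(w)$ for the set of children of $w$. A node $w$ of color $i$ contributes a covariate $X_w^\pm$ to source $(i,\pm)$, defined by

$$
\sqrt6\,X_w^\pm=
\begin{cases}
Z_w\mp r\,|\operatorname{ch}(w)|^{-1/2}\sum_{w'\in\operatorname{ch}(w)}Z_{w'} & \text{if $w$ is not a leaf},\\
Z_w+\sqrt\nu\,\eta_l & \text{if $w$ is the leaf indexed by $l$}.
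\end{cases}
$$

*Step 2: a well-conditioned completion.* For a coefficient vector $x=(x_w^\pm)$, put $y=x^++x^-$ and $z=x^+-x^-$. Define $(Nz)_{w'}=|\operatorname{ch}(w)|^{-1/2}z_w$ when $w'$ is a child of $w$, and let $Nz$ vanish at the root. Then $\|Nz\|\le\|z\|$ and

$$6\operatorname{var}\Big(\sum_{w,\pm}x_w^\pm X_w^\pm\Big)=\|y-rNz\|^2+\nu\|y_{\rm leaves}\|^2.$$

Add $\epsilon(\|z\|^2-\|y\|^2)=-4\epsilon\sum_wx_w^+x_w^-$ to this quadratic form. Only entries belonging to missing pairs change. The result is

$$\Phi(x)=r\|y-Nz\|^2+\epsilon\|z\|^2-r\epsilon\|Nz\|^2+\nu\|y_{\rm leaves}\|^2.$$

Since $r\ge\epsilon^2$ and $\|y\|^2+\|z\|^2\le2\|y-Nz\|^2+3\|z\|^2$,

$$\frac{\epsilon^2}3(\|y\|^2+\|z\|^2)\le r\|y-Nz\|^2+\epsilon^2\|z\|^2\le\Phi(x)\le3(\|y\|^2+\|z\|^2).$$

Now $\|y\|^2+\|z\|^2=2\|x\|^2$. So $\Phi/6$, extended by the identity on the other covariates, is a completion with eigenvalues in $[\epsilon^2/9,1]=[1/\kappa,1]$. This proves (C4) and $\Sigma_{ss}\preceq I$.

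In any pattern, $\eta_l$ is correlated with at most one covariate, and that covariance is $\sqrt{\nu/6}$. We may therefore take $\omega=\kappa\nu$.

*Step 3: a certificate for every $u\in\{\pm1\}^D$.* Take a Euclidean space with an orthonormal basis $f_v$ indexed by the reduced words of length at most $k$. Let $\xi$ be the basis vector of the empty word. For $i=1,2,3$, define $U_i$ by the following rules, in which $v$ does not end in $i$:

- If $v$ has length less than $k$, then $U_i$ interchanges $f_v$ and $f_{vi}$.
- If $v$ has length $k$, then $U_if_v=u_{vi}f_v$, with the convention $u_{vi}=1$ when $vi$ does not begin with 1.

These rules cover each basis vector once. Each $U_i$ is symmetric with $U_i^2=I$.

Put $\psi_{\rm root}=\xi$. If $w$ has color $i$, put $\psi_{w'}=r|\operatorname{ch}(w)|^{-1/2}U_i\psi_w$ for each child $w'$.

On the path to the leaf indexed by $l=i_0\cdots i_k$, the first $k$ reflections carry $\xi$ to $f_{i_0\cdots i_{k-1}}$. The next multiplies this vector by $u_l$, and the last $k$ carry it back. At that leaf, therefore,

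$$\psi_w=r^{2k+1}D^{-1/2}u_l\,\xi.$$

For a node $w$ of color $i$, let the column of $A$ belonging to $X_w^\pm$ be $(\sqrt6/4)(\psi_w\pm U_i\psi_w)$. Columns belonging to $(i,+)$ and $(i,-)$ lie in opposite eigenspaces of $U_i$, so they are orthogonal.

A node that is not a leaf contributes $\frac12(\psi_wZ_w-\sum_{w'\in\operatorname{ch}(w)}\psi_{w'}Z_{w'})$ to $AX$. A leaf contributes $\frac12\psi_w(Z_w+\sqrt\nu\eta_l)$. The sum telescopes to

$$AX=\xi\Big(\frac12Z_{\rm root}+h\sum_lu_l\eta_l\Big),\qquad h=\frac12r^{2k+1}\sqrt{\nu/D}.$$

This is condition (i) of Lemma A.3 with $\mu_0=Z_{\rm root}/2$, and $E\mu_u^2\le1/2$.

*Step 4: the bound.* Condition (ii) holds because $40h^2Kn\omega\le10K\kappa n\nu^2/D=1$. By Step 2, the laws $P_u$ lie in $\mathcal P_2$. Since $1-\epsilon\ge2^{-2\epsilon}$ on $[0,1/2]$, Lemma A.3 gives

$$\mathfrak R(\mathcal P_2)\ge\frac{r^{4k+2}\nu}{16}\ge\frac{cD^{1/2-8\epsilon}}{\sqrt n}\ge\frac{c\,d^{1/2-24/\sqrt\kappa}}{\sqrt{n\log d}}\ge\frac{c\,d^{1/2-25/\sqrt\kappa}}{\sqrt n}.\ ∎$$
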